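# Learning rotations from the loss alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan, Kale and Warmuth showed that a rotation of $\mathbb R^n$ can be learned online with regret $O(\sqrt{nT})$ when every example is revealed. Their algorithm looks at the instance before it picks a rotation, which in that setting is only a convenience. We show that this timing changes the regret under bandit feedback, where the learner is told its loss but not the target vector. For every $n\ge2$ and every known horizon $T$, we determine the minimax expected regret against an oblivious adversary, up to absolute constants, when the instance is shown before the rotation is chosen, afterwards, or never. For $T\ge n^7$ the three values are
$$\Theta\big(n\sqrt{T\log T}\big),\qquad \Theta\big(n^{3/2}\sqrt{T\log T}\big),\qquad \Theta\big(n^{2}\sqrt{T\log T}\big).$$
On shorter horizons the last two pass through a $T^{2/3}$ phase. The first rate is attained in $O(n^3)$ time per round. The third shows that the general $O(d\sqrt{T\log T})$ bound for adversarial linear bandits in $\mathbb R^d$ is tight, logarithm included, for $d\ge4$ and $T\ge d^4$.

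## 1 Description of the Problem and the Result

Online learning of rotations was posed in [SW08] and solved in [HKW10a, HKW10b, HKW16]; see also [Nie15]. An adversary fixes unit vectors $x_t,y_t\in\mathbb R^n$, $t=1,\dots,T$, before play starts. In round $t$ the learner, who knows $n$ and $T$, picks a random rotation $R_t\in\mathcal{SO}(n)$. Its loss is
$$L_t(R_t)=\tfrac12\|R_tx_t-y_t\|^2=1-z_t,\qquad z_t=y_t^\top R_tx_t,$$
and its expected regret is $\sum_t\mathbf E[L_t(R_t)]-\min_{U\in\mathcal{SO}(n)}\sum_tL_t(U)$.

The corrigendum [HKW10b] obtains the optimal bound $O(\sqrt{nT})$ by gradient descent on the convex hull of $\mathcal O(n)$. It then uses its advance knowledge of $x_t$ to replace an orthogonal matrix by a rotation. When $x_t$ and $y_t$ are both revealed by the end of the round, this step can be avoided, since gradient descent on the convex hull of $\mathcal{SO}(n)$ has the same bound.

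We study the problem in which the learner observes the number $L_t(R_t)$ and never sees $y_t$. There are three protocols:

- **early:** $x_t$ is shown before $R_t$ is chosen, as in [HKW10b];
- **late:** $x_t$ is shown after $R_t$ is chosen;
- **blind:** $x_t$ is never shown.

Let $\mathcal R(n,T)$ be the smallest worst-case expected regret of any learner in the given protocol. We write $\asymp$ for equality up to absolute constant factors.

**Theorem 1** *For all $n\ge2$ and $T\ge1$,*
$$\begin{aligned}
\mathcal R_{\rm early}(n,T)&\asymp\min\Big\{T,\ \ n\sqrt{T\ln(2+T/n^2)}\Big\},\\
\mathcal R_{\rm late}(n,T)&\asymp\min\Big\{T,\ \ (nT)^{2/3},\ \ n^{3/2}\sqrt{T\ln(2+T/n^5)}\Big\},\\
\mathcal R_{\rm blind}(n,T)&\asymp\min\Big\{T,\ \ nT^{2/3},\ \ n^{2}\sqrt{T\ln(2+T/n^6)}\Big\}.
\end{aligned}$$

On long horizons, therefore, postponing the instance costs a factor $\sqrt n$, and withholding it costs another.

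The blind protocol is a linear bandit problem in dimension $n^2$. For any compact action set in $\mathbb R^d$, with linear losses in $[-1,1]$, Bubeck, Cesa-Bianchi and Kakade [BCK12] proved the bound $O(d\sqrt{T\ln T})$. This is optimal up to the logarithm by [DHK07]. Theorem 1 closes that gap.

**Corollary 2** *For $d\ge4$ and $T\ge d^4$ there is a compact action set in $\mathbb R^d$ on which every bandit algorithm has expected regret $\Omega(d\sqrt{T\ln T})$ for some fixed sequence of linear losses with values in $[-1,1]$.*

**Proof:** Take $\mathcal{SO}(n)$ with $n=\lfloor\sqrt d\rfloor$ and the losses $R\mapsto-y_t^\top Rx_t$. Then $n^2\ge d/4$ and $T/n^6\ge T^{1/4}$. Apply the third line of Theorem 1. ■

Rotations with rank-one losses are thus as hard as any linear bandit problem of their dimension. The closest matrix problem, bandit PCA [KN19], behaves differently: with rank-one gains its minimax regret is $\sqrt{nT}$ up to logarithms [BOS26]. A factor $\sqrt{\log T}$ was shown to be necessary in [LWZ19] for stochastic linear bandits whose action sets change over time. In Corollary 2 the action set is fixed. We know of no earlier treatment of rotations with bandit feedback. The ideas we borrow are credited where they are used.

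Throughout, $A\bullet B=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_F$ and $\|\cdot\|_\star$ are the Frobenius and trace norms. For a real random variable, $\|\cdot\|_p$ is its $L^p$ norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We set
$$D=n^2\ \text{(early)},\qquad D=n^3\ \text{(late)},\qquad D=n^4\ \text{(blind)}.$$

## 2 Optimal Regret with Early Instances via a Log-Determinant Potential

A learner who knows $x_t$ can predict any unit vector, since some rotation takes $x_t$ to it [HKW10b, Section 3.1]. It can therefore round the vector $W_tx_t$ instead of a parameter matrix $W_t$, and explore with probability $1-\|W_tx_t\|$. This is the sampling rule of [BCK12] for the Euclidean ball. We need a matrix potential whose curvature is proportional to this probability for every instance at once.

Define
$$f(a)=\sqrt{1+a}-1-\ln\frac{1+\sqrt{1+a}}2,\qquad \Phi(\Theta)=\operatorname{tr}f(\Theta^\top\Theta),$$
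$$W(\Theta)=\Theta\big(I+\sqrt{I+\Theta^\top\Theta}\big)^{-1}.$$
The function $\Phi$ is the conjugate of the barrier $-\ln\det(I-W^\top W)$. Barriers were brought to linear bandits in [AHR08], and a related smoothing of the trace norm is used with full information in [JMMM26].

**Lemma 3** *Let $W=W(\Theta)$. For every unit vector $x$ and every vector $v$, we have $\|Wx\|<1$ and*
$$\Phi(\Theta+vx^\top)\le\Phi(\Theta)+v^\top Wx+\tfrac14\|v\|^2\,(1-\|Wx\|^2).$$
*Moreover $\Phi(0)=0$ and $\Phi(\Theta)\ge G(\|\Theta\|_\star)$, where $G(s)=s-n-n\ln(1+\frac s{2n})$.*

**Proof:** Let $Q=(I+\sqrt{I+\Theta^\top\Theta})^{-1}$. Checking eigenvalues gives $I-W^\top W=2Q\succ0$. The derivative $f'(a)=1/(2+2\sqrt{1+a})$ is decreasing, so $A\mapsto\operatorname{tr}f(A)$ is concave on positive semidefinite matrices. Its gradient at $\Theta^\top\Theta$ is $Q/2$. Hence
$$\Phi(\Theta+vx^\top)-\Phi(\Theta)\le\tfrac12\,Q\bullet\big(\Theta^\top vx^\top+xv^\top\Theta+\|v\|^2xx^\top\big)=v^\top Wx+\tfrac12\|v\|^2x^\top Qx,$$
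which is the first inequality. For the second, $s\le\sqrt{1+s^2}\le1+s$ gives $f(s^2)\ge s-1-\ln(1+s/2)$. Sum this over the singular values of $\Theta$ and use concavity of the logarithm. ■

Lemma 3 places no restriction on the length of $v$, so the algorithm needs no forced exploration.

**Algorithm 1** (early protocol, parameter $\eta$). Set $\Theta_0=0$. For $t=1,\dots,T$:

1. Receive $x_t$. Let $w_t=W(\Theta_{t-1})x_t$ and $p_t=1-\|w_t\|$.
2. With probability $1-p_t$, play a rotation taking $x_t$ to $w_t/\|w_t\|$, and set $\tilde y_t=w_t$.
3. Otherwise draw a uniform unit vector $u_t$, play a rotation taking $x_t$ to $u_t$, observe $z_t$, and set $\tilde y_t=w_t+\frac n{p_t}(z_t-u_t\cdot w_t)\,u_t$.
4. Set $\Theta_t=\Theta_{t-1}+\eta\,\tilde y_tx_t^\top$.

**Theorem 4** *Let $L^\star=\min_{U\in\mathcal O(n)}\sum_tL_t(U)$, let $L>0$ be a known upper bound on $L^\star$, and let $\lambda=1+\ln(1+T/n^2)$. Algorithm 1 with $\eta=\min\{1/(2n),\sqrt{\lambda/L}\}$ satisfies*
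$$\sum_{t=1}^T\mathbf E[L_t(R_t)]-L^\star\le4n\sqrt{L\lambda}+4n^2\lambda .$$

**Proof:** Condition on the past and drop the index $t$. The prediction has mean $w$, so the expected loss is $\ell=1-w\cdot y$. Since $\mathbf E[uu^\top]=I/n$, we have $\mathbf E[\tilde y]=y$ and
$$\mathbf E\|\tilde y\|^2=2w\cdot y-\|w\|^2+\frac np\|y-w\|^2\le1+\frac np\|y-w\|^2 .$$
Now $1-\|w\|^2\le2p$ and $2\ell=\|y-w\|^2+(1-\|w\|^2)$. Therefore $(1-\|w\|^2)\,\mathbf E\|\tilde y\|^2\le4n\ell$. By Lemma 3 the expected increase of $\Phi$ in this round is at most $\eta(1-\ell)+\eta^2n\ell$. Writing $\hat L$ for the total expected loss,
$$\mathbf E[\Phi(\Theta_T)]\le\eta(T-\hat L)+\eta^2n\hat L .$$

Let $S=\sum_ty_tx_t^\top$, so that $\mathbf E[\Theta_T]=\eta S$ and $\|S\|_\star=T-L^\star\le T$. The function $G$ is convex and increasing, and Jensen's inequality gives
$$\mathbf E[\Phi(\Theta_T)]\ge G(\eta\|S\|_\star)\ge\eta(T-L^\star)-n\lambda .$$
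Together, $(1-\eta n)\hat L\le L^\star+n\lambda/\eta$. As $\eta n\le\frac12$, this yields $\hat L-L^\star\le2\eta nL+2n\lambda/\eta$. Substitute $\eta$. ■

The choice $L=T$ is always valid. For $T\ge n^2$ we have $n^2\lambda\le2T$, and the first upper bound of Theorem 1 follows. For $T<n^2$ the trivial bound $2T$ suffices. A round needs one SVD and the construction of one rotation, so it takes $O(n^3)$ time.

## 3 Optimal Regret with Late or Hidden Instances via Gradient Descent from a Random Start

The learner must now commit to a matrix. A uniformly random rotation forfeits the round, but its observation $z_t$ has second moment only $1/n$, so it deserves $n$ times the weight of an ordinary observation. We use these accurate observations for gradient descent at small scales. At large scales we use exponential weights over the starting point of the descent. Combining the two methods across scales is an idea from online chaining [GG15]. The estimator is a weighted form of the one in [DHK07, BCK12].

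Let $\mathcal C$ be the convex hull of $\mathcal{SO}(n)$. We treat both protocols together by means of a Euclidean feature space $\mathcal F$.

- Late: $\mathcal F=\mathbb R^n$, $V=n$, $\phi_t(W)=Wx_t$ and $\phi_t^*(g)=gx_t^\top$.
- Blind: $\mathcal F$ is the linear span of $\mathcal{SO}(n)$, $V=n^2$, $\phi_t(W)=W$ and $\phi_t^*(g)=g$.

In both cases $D=n^2V$ and $\dim\mathcal F\le V$. For $W\in\mathcal C$ and $g\in\mathcal F$,
$$\phi_t^*(g)\bullet W=g\cdot\phi_t(W),\qquad\|\phi_t^*(g)\|_F=\|g\|,\qquad\|\phi_t(W)\|^2\le V/n .$$
There is a $g_t\in\mathcal F$ with $g_t\cdot\phi_t(W)=y_t^\top Wx_t$ on $\mathcal C$. The learner knows $\phi_t$ at the end of round $t$.

**Lemma 5** *If $R$ is uniform on $\mathcal{SO}(n)$ and $g\in\mathcal F$, then*
$$\mathbf E\big[(g\cdot\phi_t(R))^2\big]\ge\frac{\|g\|^2}n,\qquad\mathbf E\big[(y_t^\top Rx_t)^2(g\cdot\phi_t(R))^2\big]\le\frac{6\|g\|^2}{n^2}.$$

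**Proof:** The first claim holds in the late protocol because $Rx_t$ is a uniform unit vector. In the blind protocol with $n\ge3$, the entries of $R$ have variance $1/n$. They are uncorrelated, as one sees by negating two rows or two columns. For $n=2$, $R$ is uniform on a circle of radius $\sqrt2$ in the plane $\mathcal F$.

For the second claim, let $B=\phi_t^*(g)$ and first take $R$ uniform on $\mathcal O(n)$. Given $u=Rx_t$, the restriction of $R$ to $x_t^\perp$ is a uniform isometry onto $u^\perp$. So
$$\mathbf E[(B\bullet R)^2\mid u]\le(u\cdot Bx_t)^2+\frac{\|B(I-x_tx_t^\top)\|_F^2}{n-1}.$$
Multiply by $(u\cdot y_t)^2$ and use $\mathbf E[u_1^2]=1/n$, $\mathbf E[u_1^4]\le3/n^2$ and Cauchy–Schwarz. The expectation is at most $3\|B\|_F^2/n^2$. Conditioning on $\det R=1$ at most doubles it. ■

Fix $\gamma\in(0,\frac12]$. Let $\nu$ be the law of an $n\times n$ matrix with independent $N(0,1/n)$ entries, and let
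$$h(\Theta,Y)=\max_{W\in\mathcal C}\Big\{\Theta\bullet W-\frac1{2\gamma}\|W-Y\|_F^2\Big\}.$$
The maximizer is $W(\Theta,Y)=\operatorname{proj}_{\mathcal C}(Y+\gamma\Theta)$, the iterate of lazy gradient descent started at $Y$.

**Algorithm 2** (late or blind protocol, parameter $\gamma$). Set $\eta=\gamma/V$ and $\Theta_0=0$. For $t=1,\dots,T$:

1. Let $\nu_t$ be the distribution with $d\nu_t(Y)\propto e^{h(\Theta_{t-1},Y)}\,d\nu(Y)$.
2. With probability $1-\gamma$, draw $Y\sim\nu_t$, set $W_t=W(\Theta_{t-1},Y)$ and $\omega_t=1$, and play a random rotation with mean $W_t$.
3. Otherwise play a uniform rotation, call it $W_t$, and set $\omega_t=n$.
4. Observe $z_t$. Let $\Sigma_t=\mathbf E[\omega_t\,\phi_t(W_t)\phi_t(W_t)^\top]$, an operator on $\mathcal F$, where the expectation is over steps 2 and 3.
5. Set $\tilde g_t=\omega_tz_t\Sigma_t^{-1}\phi_t(W_t)$ and $\Theta_t=\Theta_{t-1}+\eta\,\phi_t^*(\tilde g_t)$.

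**Theorem 6** *In the late and blind protocols, the expected regret of Algorithm 2 is at most*
$$13\gamma T+\frac D\gamma\ln\Big(1+\frac1{n\gamma}\Big).$$

**Proof:** Condition on the past. For $Y\sim\nu_t$, let $\bar W_t$ be the mean of $W(\Theta_{t-1},Y)$ and let $P_t$ be the second moment operator of $\phi_t(W(\Theta_{t-1},Y))$. Lemma 5 gives
$$\Sigma_t\succeq(1-\gamma)P_t+\gamma I,\qquad\mathbf E[\omega_t^2z_t^2\,\phi_t(W_t)\phi_t(W_t)^\top]\preceq(1-\gamma)P_t+6\gamma I\preceq6\Sigma_t .$$
Also $\mathbf E[z_t\mid W_t,\omega_t]=g_t\cdot\phi_t(W_t)$. It follows that
$$\mathbf E[\tilde g_t]=g_t,\qquad\mathbf E[\tilde g_t^\top\Sigma_t\tilde g_t]\le6V,\qquad\eta\,|\tilde g_t\cdot\phi_t(W)|\le\eta\cdot\frac n\gamma\cdot\frac Vn=1\quad(W\in\mathcal C).$$

Our measure of progress is $\Psi(\Theta)=\ln\int e^{h(\Theta,Y)}d\nu(Y)$. By strong concavity of the objective defining $h$,
$$h(\Theta+H,Y)\le h(\Theta,Y)+H\bullet W(\Theta,Y)+\tfrac\gamma2\|H\|_F^2 .$$
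Using $e^a\le1+a+a^2$ for $|a|\le1$, we get
$$\Psi(\Theta_t)-\Psi(\Theta_{t-1})\le\eta\,\tilde g_t\cdot\phi_t(\bar W_t)+\eta^2\,\tilde g_t^\top\big(P_t+\tfrac\gamma2I\big)\tilde g_t .$$
Since $P_t+\frac\gamma2I\preceq2\Sigma_t$, the right side has expectation at most $\eta\,y_t^\top\bar W_tx_t+12\eta^2V$.

Clearly $\Psi(0)\le0$. For a rotation $U$, substitute $W=U$ in $h$ and evaluate the Gaussian integral:
$$\Psi(\Theta)\ge\Theta\bullet U-\frac{n^2}2\ln\Big(1+\frac1{n\gamma}\Big)-\frac{n^2}{2(1+n\gamma)}\ge\Theta\bullet U-n^2\ln\Big(1+\frac1{n\gamma}\Big).$$
As $\mathbf E[\Theta_T\bullet U]=\eta\sum_ty_t^\top Ux_t$, summing over the rounds gives
$$\sum_t\mathbf E[y_t^\top(U-\bar W_t)x_t]\le\frac{n^2}\eta\ln\Big(1+\frac1{n\gamma}\Big)+12\eta VT .$$
The rotation played has conditional mean $(1-\gamma)\bar W_t$, which adds at most $\gamma T$. Substitute $\eta=\gamma/V$. ■

Taking $\gamma=(D/(nT))^{1/3}$ gives regret at most $14(D/n)^{1/3}T^{2/3}$, which is at most $14\sqrt{DT}$ when $T\le n^2D$. For $T\ge n^2D$, put $\lambda=\ln(2+T/(n^2D))$ and $\gamma=\sqrt{D\lambda/T}$. Then $\ln(1+\frac1{n\gamma})\le\lambda$, and the regret is at most $14\sqrt{DT\lambda}$. If either value of $\gamma$ exceeds $\frac12$, the corresponding bound exceeds $2T$ and holds for any learner. This proves the remaining upper bounds of Theorem 1.

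The function $h(\Theta,\cdot)$ is concave, so $\nu_t$ is log-concave and samplers such as [LV06] apply to it. We have assumed exact samples and an exact $\Sigma_t$, and we claim no running time for Algorithm 2.

## 4 Matching Lower Bounds via Brownian Motion on the Rotation Group

The adversary draws noisy examples around a hidden rotation. We show that the Fisher information of a round is bounded by a multiple of the regret paid in that round. Such a trade-off underlies the lower bound for the sphere in [RT10]. We turn it into a regret bound with a van Trees inequality [GL95] on the group. The logarithm comes from a sequence of epochs in which the signal grows geometrically while the hidden rotation takes geometrically shorter Brownian steps.

### 4.1 The Examples

For $a,b\in\mathbb R^m$, let $a\wedge b$ be the vector with entries $a_ib_j-a_jb_i$, $i<j$. Then $\|a\wedge b\|^2=\|a\|^2\|b\|^2-(a\cdot b)^2$. Put $X_{ij}=e_ie_j^\top-e_je_i^\top$. For a function $F$ on $\mathcal{SO}(m)$, let $\nabla F(U)$ have entries $\frac d{ds}F(Ue^{sX_{ij}})|_{s=0}$, $i<j$. In particular,
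$$\nabla(a^\top Ub)=(U^\top a)\wedge b .$$

For a unit vector $u\in\mathbb R^m$, let $\mathrm{vMF}(u,\varepsilon)$ be the von Mises–Fisher distribution on unit vectors $w$, with density proportional to $e^{m\varepsilon\,u\cdot w}$. The next two lemmas are proved in the appendices.

**Lemma 7** *Let $m\ge2$, $0<\varepsilon\le\frac1{10}$ and $w\sim\mathrm{vMF}(u,\varepsilon)$. Let $b$ be a unit vector and $\zeta=b\cdot w$.*

*(a) $\mathbf E[w]=\mu u$ with $\mu=\mu(m,\varepsilon)\in[\varepsilon/2,\varepsilon]$, and $\|\zeta-\mathbf E\zeta\|_4\le C/\sqrt m$.*

*(b) There are functions $\beta,\psi$ of $\zeta$, with $0\le\beta\le2\varepsilon$ and $\|\psi\|_4\le C/\sqrt m$, such that*
$$\mathbf E[b\wedge w\mid\zeta]=\beta\;b\wedge u,\qquad\mathbf E[w\wedge u\mid\zeta]=\psi\;b\wedge u .$$

*(c) If $m\ge3$, the density of $\zeta$ is at most $C\sqrt m$.*

**Lemma 8** *Let $z$ be a real random variable with variance at most $\sigma^2$, whose conditional density given a random vector $u$ is at most $\bar p$. Let $\Gamma$ be a vector-valued function of $u$ with $\|h\cdot\Gamma\|_8\le\Lambda$ for all unit vectors $h$. Then for every real random variable $\varphi\in L^4$,*
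$$\mathbf E\big\|\mathbf E[\varphi\Gamma\mid z]\big\|^2\le(2\pi\bar p\sigma)^{1/4}\Lambda^2\|\varphi\|_4^2 .$$

Fix $U\in\mathcal{SO}(m)$ and $0<\varepsilon\le\frac1{10}$. Draw a uniform unit vector $u\in\mathbb R^m$, and then $w\sim\mathrm{vMF}(u,\varepsilon)$.

**Early protocol.** Take $m=n$, $x=u$ and $y=Uw$. A *move* of the learner is a map $a(\cdot)$ from instances to unit predictions. Put $M=m\,\mathbf E[a(u)u^\top]$. Bessel's inequality gives $\|M\|_F^2\le m$. The *gap* of the move is its expected loss minus that of $U$, namely
$$g=\mu\rho,\qquad\text{where }\rho=1-\frac{M\bullet U}m\in[0,2].$$

**Late and blind protocols.** Assume $n\ge14$ and take $m=n-11$. Let $v$ be an independent unit vector in $\mathbb R^{11}$ with density $1+v_1/2$ relative to the uniform measure, so that $\mathbf E[v]=e_1/22$. Set
$$x=\tfrac1{\sqrt2}(e_1,\,u),\qquad y=\tfrac1{\sqrt2}(v,\,Uw).$$
A move is a rotation $R$. Let $M$ be its lower right $m\times m$ block, so that again $\|M\|_F^2\le m$. Define $\rho$ as above and put $\alpha=1-R_{11}\in[0,2]$. We have $\mathbf E[yx^\top]=\frac1{44}e_1e_1^\top\oplus\frac\mu{2m}U$. The gap relative to $I_{11}\oplus U$ is therefore
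$$g=\frac\alpha{44}+\frac{\mu\rho}2 .$$

The block $v$ acts as a mask. Any good rotation nearly fixes $e_1$, and thereby adds noise of constant size to its own observation. Injecting noise through a distinguished coordinate is a device from [Sha15, BCL18].

### 4.2 The Information in One Round

Relative to the distribution with $\varepsilon=0$, an example has density $p_U\propto\exp(m\varepsilon\,y'\cdot Uu)$, where $y'=Uw$ and the normalization does not depend on $U$. Hence $\nabla\ln p_U=m\varepsilon\,w\wedge u$, which has mean zero.

An *observation* $o$ is a function of the example. Its likelihood is a conditional average of $p_U$, so it is positive and smooth in $U$. The gradient of its log-likelihood is the *score*
$$s=\mathbf E[m\varepsilon\,w\wedge u\mid o].$$
Its *information* is $\mathcal I=\mathbf E\|s\|^2$. By Jensen's inequality, revealing more can only increase $\mathcal I$. The learner observes $(u,z)$ in the early and late protocols, and $z$ alone in the blind protocol, where $1-z$ is its loss.

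Let $\theta(\varepsilon)=1$ in the early protocol and $\theta(\varepsilon)=1+n\varepsilon$ in the other two.

**Lemma 9** *For the examples of Section 4.1, every $U$ and every move,*
$$\mathcal I\le C\,\frac{m^3}D\,\varepsilon\,\theta(\varepsilon)\,g .$$

**Proof:** Since $m\asymp n$ and $\mu\asymp\varepsilon$, it suffices to prove
$$\mathcal I_{\rm early}\le Cm\varepsilon^2\rho,\qquad\mathcal I_{\rm late}\le C\varepsilon^2(\rho+m\alpha),\qquad\mathcal I_{\rm blind}\le\frac{C\varepsilon^2}m(\rho+m\alpha).\tag{1}$$

In the early protocol $z=b\cdot w$ with $b=U^\top a(u)$. By Lemma 7(b) the score is $m\varepsilon\psi\,b\wedge u$. As $\|b\wedge u\|^2\le2(1-b\cdot u)$ and $\mathbf E[1-b\cdot u]=\rho$, the first bound follows.

For the other protocols write $R(e_1,u)=(a,Ub)$ with $a\in\mathbb R^{11}$ and $b\in\mathbb R^m$. Then
$$2z=a\cdot v+b\cdot w,\qquad\|a\|^2+\|b\|^2=2,\qquad a=a_0+Nu,\qquad b=b_0+U^\top Mu .$$
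Here $(a_0,Ub_0)$ is the first column of $R$, and $N$ is its upper right block. Thus $\|a_0\|\le1$, $\|N\|_F^2\le11$ and $\|b_0\|^2\le1-R_{11}^2\le2\alpha$.

Let $F=U^\top M-I$, so that $\|F\|_F^2\le2m\rho$, and let
$$\Gamma=b\wedge u=(b_0+Fu)\wedge u .$$
We claim that, for every unit vector $h$,
$$\mathbf E\|\Gamma\|^2\le2(\alpha+\rho),\qquad\|h\cdot\Gamma\|_8^2\le\frac{C(\alpha+\rho)}m.\tag{2}$$
The first bound follows from $\|\Gamma\|\le\|b_0+Fu\|$. For the second, let $H$ be the skew-symmetric matrix whose entries above the diagonal form $h$. Then $\|H\|_F=\sqrt2$ and
$$h\cdot\Gamma=b_0^\top Hu+u^\top F^\top Hu .$$
Recall that $\|u_1\|_{16}\le C/\sqrt m$. So the linear term has $L^8$ norm at most $C\|b_0\|/\sqrt m$. By the SVD and the triangle inequality, the quadratic term has $L^8$ norm at most $C\|F^\top H\|_\star/m\le C\|F\|_F/m$. This proves (2).

*Case 1: $R_{11}\ge4/5$.* The first row of $N$ has length at most $3/5$, so $\|a\|\ge a_1\ge1/5$ for every $u$. Given $u$, the variable $\xi=a\cdot v$ has density
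$$\chi(\xi)\propto\Big(1-\frac{\xi^2}{\|a\|^2}\Big)_+^4\Big(1+\frac{a_1\xi}{2\|a\|^2}\Big).$$
This density is continuously differentiable, and it satisfies $\chi\le C$ and $\mathbf E[(\chi'(\xi)/\chi(\xi))^4\mid u]\le C$.

Given $u$, the density of $2z$ at a point $r$ is $\mathbf E_w[\chi(r-b\cdot w)]$. Neither $Ub$ nor the law of $w$ depends on $U$, and $b\cdot w=(Ub)\cdot Uw$ has gradient $b\wedge w$. By Lemma 7(b), applied to $b/\|b\|$, the gradient of this density is
$$-\mathbf E_w[\chi'(r-b\cdot w)\;b\wedge w]=-\mathbf E_w[\chi'(r-b\cdot w)\,\beta]\;\Gamma .$$
If $b=0$, both sides vanish and we take $\beta=0$. So the score of $(u,z)$ is $\varphi\Gamma$, where
$$\varphi=-\mathbf E\Big[\beta\,\frac{\chi'(\xi)}{\chi(\xi)}\,\Big|\,u,z\Big],\qquad\mathbf E[\varphi^4\mid u]\le C\varepsilon^4 .$$
By (2), $\mathcal I_{\rm late}\le C\varepsilon^2(\alpha+\rho)$. The score of $z$ alone is $\mathbf E[\varphi\Gamma\mid z]$. Lemma 8, with $\bar p=C$ and $\sigma=1$, gives $\mathcal I_{\rm blind}\le C\varepsilon^2(\alpha+\rho)/m$.

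*Case 2: $R_{11}<4/5$.* Now $\alpha>1/5$, so it suffices to show $\mathcal I_{\rm late}\le Cm\varepsilon^2$ and $\mathcal I_{\rm blind}\le C\varepsilon^2$. Reveal $v$. By Lemma 7(b) the score of $(u,v,z)$ is $\varphi\Gamma$ with $\varphi=m\varepsilon\psi/\|b\|$, or zero if $b=0$. Since $\|\Gamma\|\le\|b\|$,
$$\mathbf E[\|\varphi\Gamma\|^2\mid u,v]\le Cm\varepsilon^2.\tag{3}$$
This settles the late protocol, and also the blind protocol when $m\le352$.

Let $m>352$ and $\mathcal E=\{\|Nu\|\le\frac14\}$. By Markov's inequality $\mathbf{Pr}[\mathcal E^c]\le176/m\le\frac12$. Besides $z$ and $v$, reveal whether $\mathcal E$ occurs. By (3) and Jensen's inequality, $\mathcal E^c$ contributes at most $C\varepsilon^2$ to the information.

On $\mathcal E$ we have $\|a\|\le5/4$, hence $\|b\|^2\ge7/16$. We apply Lemma 8 conditionally on $\mathcal E$ and $v$. Conditioning on $\mathcal E$ at most doubles the expectation of a nonnegative variable. Lemma 7 and (2) therefore allow
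$$\|\varphi\|_4^2\le Cm\varepsilon^2,\qquad\Lambda^2=C/m,\qquad\bar p=C\sqrt m .$$
For the variance, write
$$2z=a_0\cdot v+v^\top Nu+b\cdot(w-\mu u)+\mu\,b_0\cdot u+\mu\,u^\top U^\top Mu .$$
Given $v$, each term has variance at most $C/m$. For the third term this is Lemma 7(a), and for the last it follows from $\operatorname{Var}(u^\top Bu)\le2\|B\|_F^2/m^2$. So we may take $\sigma=C/\sqrt m$, and then $\bar p\sigma\le C$. Lemma 8 bounds the contribution of $\mathcal E$ by $C\varepsilon^2$. This completes the proof of (1). ■

### 4.3 One Epoch

For a smooth positive probability density $q$ on $\mathcal{SO}(m)$, relative to Haar measure, let $J(q)=\mathbf E_q\|\nabla\ln q\|^2$. Let $\Delta$ be the sum of the second derivatives along the $X_{ij}$. Since $\sum_{i<j}X_{ij}^2=-(m-1)I$, every linear function $F$ of $U$ satisfies $\Delta F=-(m-1)F$.

**Lemma 10** *Let $m\ge2$ and $\|M\|_F^2\le m$. Then*
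$$\mathbf E_{U\sim q}\Big[1-\frac{M\bullet U}m\Big]\ge\frac1{64\,(1+J(q)/m^3)} .$$

**Proof:** Let $F(U)=M\bullet U$, and call the left side $\bar\rho$. The entries of $\nabla F$ are $B_{ij}-B_{ji}$ with $B=U^\top M-I$. So
$$\|\nabla F\|^2\le2\|M-U\|_F^2\le4(m-F).$$
Haar measure is invariant, so we may integrate by parts:
$$(m-1)m(1-\bar\rho)=-\mathbf E_q[\Delta F]=\mathbf E_q[\nabla F\cdot\nabla\ln q]\le\sqrt{4m\bar\rho\,J(q)} .$$
Thus either $\bar\rho>\frac12$, or $\bar\rho\,J(q)\ge m(m-1)^2/16\ge m^3/64$. ■

Let $\pi_\delta$ be the heat kernel of $\Delta$ started at the identity, at time $\delta/(m-1)$. A matrix $B\sim\pi_\delta$ has $\mathbf E[B]=e^{-\delta}I$.

The Li–Yau inequality [LY86] states that on a closed $k$-dimensional manifold with nonnegative Ricci curvature, every positive solution of $\partial_sp=\Delta p$ on $s>0$ satisfies
$$\|\nabla\ln p\|^2-\partial_s\ln p\le\frac k{2s}.$$
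It applies here with $k=m(m-1)/2$, because $\Delta$ is the Laplacian of a bi-invariant metric. Integrating it against $p$ gives
$$J(\pi_\delta)\le m^3/\delta.\tag{4}$$

**Lemma 11** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<\varepsilon\le\frac1{10}$, $0<\delta\le1$ and $\tau(\varepsilon\delta)^2\theta(\varepsilon)\le D$. Let $U=U_0B$, where $U_0\in\mathcal{SO}(m)$ is known and $B\sim\pi_\delta$. Given $U$, draw $\tau$ independent examples as in Section 4.1. Then the expected sum of the gaps of any learner is at least $c_0\tau\varepsilon\delta$.*

**Proof:** Fix the learner's random bits. We may assume that the expected sum of the gaps is at most $\tau\varepsilon\delta$. Let $q_t$ be the posterior density of $U$ after $t$ rounds, and $s_i$ the score of round $i$. By Bayes' rule,
$$\nabla\ln q_t(U)=\nabla\ln q_0(U)+s_1+\dots+s_t .$$
Each $s_i$ has mean zero given $U$ and the earlier observations, so these terms are orthogonal. Left translation by $U_0$ preserves $J$. By (4) and Lemma 9,
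$$\mathbf E[J(q_t)]\le\frac{m^3}\delta+C\,\frac{m^3}D\,\varepsilon\,\theta(\varepsilon)\cdot\tau\varepsilon\delta\le\frac{Cm^3}\delta .$$
The matrix $M$ of round $t$ is determined by the first $t-1$ observations. Lemma 10 and Jensen's inequality now give $\mathbf E[\rho_t]\ge c\delta$ in every round. The gap of round $t$ is at least $\varepsilon\rho_t/4$. ■

### 4.4 Completing the Proof of Theorem 1

Let $Q=1+2/c_0$. Choose an integer $1\le K\le T$ and a number $\varepsilon>0$, and put
$$\varepsilon_k=Q^{k-1}\varepsilon,\qquad\delta_k=Q^{1-k},\qquad\tau=\lfloor T/K\rfloor .$$
Suppose that
$$\varepsilon_K\le\tfrac1{10},\qquad\frac TK\,\varepsilon^2\,\theta(\varepsilon_K)\le D.\tag{5}$$
Set $U_0=I$ and $U_k=U_{k-1}B_k$, with independent $B_k\sim\pi_{\delta_k}$. Epoch $k$ consists of $\tau$ examples with parameters $(U_k,\varepsilon_k)$. Any remaining rounds use $(U_K,\varepsilon_K)$. The whole sequence is drawn before play.

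Note that $\varepsilon_k\delta_k=\varepsilon$ for every $k$. Apply Lemma 11 conditionally on $U_{k-1}$ and the earlier epochs. The learner's expected total gap in each epoch is at least $c_0\tau\varepsilon$, and its gaps in the remaining rounds are nonnegative.

As comparator take $U_K$ in the early protocol and $I_{11}\oplus U_K$ in the others. Its gap in the remaining rounds is zero. Its expected total gap in epoch $k$ is at most
$$\tau\varepsilon_k\,\mathbf E\Big[1-\frac{U_k\bullet U_K}m\Big]=\tau\varepsilon_k\Big(1-e^{-\sum_{j>k}\delta_j}\Big)\le\frac{\tau\varepsilon}{Q-1}=\frac{c_0}2\tau\varepsilon .$$
The expected regret is therefore at least $c_0K\tau\varepsilon/2\ge c_0T\varepsilon/4$. For each learner, some fixed sequence of examples achieves this. It remains to choose $K$ and $\varepsilon$. Let $T_0=D$ in the early protocol and $T_0=n^2D$ in the other two.

*Short horizons, $T\le T_0$.* Take $K=1$ and
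$$\varepsilon=\tfrac1{10}\min\big\{1,\sqrt{D/T}\big\}\ \ \text{(early)},\qquad\varepsilon=\tfrac1{10}\min\Big\{1,\Big(\frac D{nT}\Big)^{1/3},\sqrt{D/T}\Big\}\ \ \text{(late, blind)}.$$
Then (5) holds. The logarithms in Theorem 1 are bounded in this range, so the claimed bounds follow.

*Long horizons, $T>T_0$.* Let $K$ be the largest integer with $KQ^{2(K-1)}\le T/T_0$. Then $1\le K\le T$ and $K\ge c\ln(2+T/T_0)$. Take $\varepsilon=\frac1{10}\sqrt{DK/T}$. This gives $\varepsilon_K\le\frac1{10}\sqrt{D/T_0}$, so $\theta(\varepsilon_K)\le2$ and (5) holds. The regret is at least
$$c\sqrt{DT\ln(2+T/T_0)} .$$

Finally, the late and blind examples needed $n\ge14$. For $2\le n<14$, all three expressions in Theorem 1 are of order $\sqrt{T\ln(2+T)}$, and $\mathcal R_{\rm blind}\ge\mathcal R_{\rm late}\ge\mathcal R_{\rm early}$. So the early bound covers these cases. ■

## 5 A final question

The corrigendum [HKW10b] ends by asking for regret bounds in terms of the loss $L$ of the best rotation. In the early bandit protocol, Theorem 4 gives such a bound, and it is optimal up to logarithmic factors for $2n^2\le L\le T$. To see this, run the adversary of Section 4 for $\lfloor L/2\rfloor$ rounds, and then supply examples on which the best rotation so far has no loss. This forces regret $\Omega(n\sqrt{L\ln(2+L/n^2)})$.

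We do not know whether the horizon can be removed from the logarithm in Theorem 4. Nor do we know the optimal dependence on $L$ in the late and blind protocols, where our mask makes every rotation lose a constant per round in expectation.

## A The von Mises–Fisher Distribution

For a uniform unit vector $v\in\mathbb R^p$, $p\ge1$, let $Z_p(t)=\mathbf E[e^{tv_1}]$ and $A_p=Z_p'/Z_p$. The product formula for Bessel functions [Wat44, §15.41] reads $Z_p(t)=\prod_k(1+t^2/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function of order $p/2-1$. Hence
$$A_p'(t)=\sum_k\frac{2(j_k^2-t^2)}{(j_k^2+t^2)^2}\le A_p'(0)=\frac1p .$$
Since $A_p'$ is a variance, and $A_p$ is the mean of a variable bounded by $1$, for $t\ge0$ we have
$$0\le A_p'(t)\le1/p,\qquad0\le A_p(t)\le\min\{1,t/p\}.\tag{6}$$

**Proof of Lemma 7:** Put $\kappa=m\varepsilon$.

(a) By symmetry $\mathbf E[w]=\mu u$, with $\mu=A_m(\kappa)\le\varepsilon$. The Hessian of $y\mapsto\ln Z_m(\|y\|)$ has radial eigenvalue $A_m'(\|y\|)$, and its other eigenvalues equal $A_m(\|y\|)/\|y\|$. By (6) all of them are at most $1/m$. So $\mathbf E[e^{t(\zeta-\mathbf E\zeta)}]\le e^{t^2/(2m)}$ for all $t$, which gives the moment bound. At $y=\kappa u$ this Hessian is the covariance of $w$. Taking its trace,
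$$1-\mu^2\le\frac1m+\frac{m-1}m\cdot\frac\mu\varepsilon .$$
Therefore $\mu/\varepsilon\ge1-2\mu^2\ge\frac12$.

(b) If $b=\pm u$, both conditional means vanish by symmetry, and we take $\beta=\psi=0$. Otherwise let $\vartheta\in(0,\pi)$ be the angle between $b$ and $u$, and let $r=\sqrt{1-\zeta^2}$. Given $\zeta$, the vector $w-\zeta b$ lies on the sphere of radius $r$ in $b^\perp$, with exponential tilt $\kappa(u-b\cos\vartheta)$. So
$$\mathbf E[w\mid\zeta]=\zeta b+\beta\,(u-b\cos\vartheta),\qquad\beta=\frac{r\,A_{m-1}(\kappa r\sin\vartheta)}{\sin\vartheta}.$$
Both identities follow, with $\psi=\zeta-\beta\cos\vartheta$. By (6),
$$0\le\beta\le\frac\kappa{m-1}\le2\varepsilon,\qquad0\le\frac{d\beta}{dr}\le\frac{2\kappa r}{m-1}.$$
Since $|dr/d\zeta|\le1/r$, we get $|d\beta/d\zeta|\le4\varepsilon$, so $\psi$ is a $2$-Lipschitz function of $\zeta$. It has mean zero, because $\mathbf E[w\wedge u]=0$ and $b\wedge u\ne0$. With $\zeta'$ an independent copy of $\zeta$,
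$$\|\psi\|_4\le\|\psi(\zeta)-\psi(\zeta')\|_4\le4\|\zeta-\mathbf E\zeta\|_4\le C/\sqrt m .$$

(c) Now allow $\vartheta\in[0,\pi]$. Under the uniform distribution, $\zeta$ has density $f_0(\zeta)=c_m(1-\zeta^2)^{(m-3)/2}$ with $c_m\le\sqrt m$. Under $\mathrm{vMF}(u,\varepsilon)$ its density is
$$f(\zeta)=f_0(\zeta)\,e^{\kappa\zeta\cos\vartheta}\,\frac{Z_{m-1}(\kappa r\sin\vartheta)}{Z_m(\kappa)}\le e^\kappa f_0(\zeta).$$
Let $\zeta^*$ maximize $f$ on $[-1,1]$. If $|\zeta^*|\ge\frac12$, then $f(\zeta^*)\le\sqrt m\,e^{m/10}(3/4)^{(m-3)/2}\le C\sqrt m$. Otherwise $(\ln f)'(\zeta^*)=0$. On $[-\frac34,\frac34]$, the bounds (6) give
$$(\ln f)''\ge(\ln f_0)''-\kappa|r''|\ge-Cm .$$
Hence $1\ge f(\zeta^*)\int_{-1/4}^{1/4}e^{-Cmt^2}dt$, and again $f(\zeta^*)\le C\sqrt m$. ■

## B Conditioning on One Number

**Proof of Lemma 8:** Let $p$ be the density of $z$. Given $z$, the law of $u$ has density at most $\bar p/p(z)$ relative to its marginal law. For every unit vector $h$, the Cauchy–Schwarz and Jensen inequalities give
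$$\big(h\cdot\mathbf E[\varphi\Gamma\mid z]\big)^2\le\mathbf E[\varphi^2\mid z]\;\mathbf E[(h\cdot\Gamma)^8\mid z]^{1/4}\le\mathbf E[\varphi^2\mid z]\,\Big(\frac{\bar p}{p(z)}\Big)^{1/4}\Lambda^2 .$$
Take the supremum over $h$, then the expectation, and apply Cauchy–Schwarz again:
$$\mathbf E\big\|\mathbf E[\varphi\Gamma\mid z]\big\|^2\le\Lambda^2\|\varphi\|_4^2\,\Big(\sqrt{\bar p}\int\sqrt{p(t)}\,dt\Big)^{1/2}.$$
Finally,
$$\Big(\int\sqrt{p(t)}\,dt\Big)^2\le\int p(t)\Big(1+\frac{(t-\mathbf Ez)^2}{\sigma^2}\Big)dt\cdot\int\frac{dt}{1+t^2/\sigma^2}\le2\pi\sigma .\qquad■$$
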